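# Convergence and Recurrent Spikes of Resource Prices in Coordinated Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resource prices can steer selfish mirror ascent learners to a generalized Nash equilibrium. We ask whether the prices themselves settle down. For the pricing method of Tampubolon and Boche, the answer depends on the geometry of the action sets and on the order of monotonicity of the game. On polytopes, the prices converge almost surely in every strictly monotone game, for every mirror map and without any nondegeneracy assumption. On arbitrary compact convex sets, the price of a single resource converges if the game is Lipschitz and strongly monotone, i.e., monotone of order two. This order is sharp. For every $q>2$, we construct a noise-free game, monotone of order $q$, with one linear constraint and a unique equilibrium price. Its actions converge, but its price sweeps an interval forever.

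## I. Introduction

Power grids, data networks, and charging infrastructures divide scarce capacity among users who act on their own behalf. Their operators usually cannot prescribe actions and rely on prices instead. Users are billed at these prices and read them as signals of scarcity, so the long-run behavior of the prices matters in its own right.

*Pricing of Online Learners:* Tampubolon and Boche [1] proposed mirror ascent with augmented resource pricing (MAARP). Each agent adds noisy utility gradients, net of prices, to a score vector and converts the score into an action by a mirror map, as in [2], [3]. Each resource adjusts its price to its load, with a damping term inspired by [4]. The main theorem of [1] states that the actions converge almost surely if the game is strictly monotone and the mirror maps satisfy a reciprocity condition.

*Problem Description:* The proof in [1] also asserts that the prices converge, on the ground that the Karush–Kuhn–Tucker (KKT) operator of the game is strictly monotone. That operator is never strictly monotone, as two states that differ only in the price show (see also [5]). There is also a structural reason for doubt. The scores accumulate the whole price history and may be unbounded, so a wrong price can persist for a long time while the actions hardly move. We therefore ask:

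> Can the actions of the learners converge while the prices that coordinate them do not?

*Our Contributions:* We first observe that the actions and the ergodic average of the prices always converge, even without reciprocity (Theorem 2). For the prices themselves, we prove the following.

- If the action sets are polytopes, the prices converge almost surely to a multiplier (Theorem 4). Reciprocity holds exactly on polytopes, so this settles the question under the hypotheses of [1].
- With one resource, the price converges on all compact convex action sets if the data are Lipschitz and the game is strongly monotone (Theorem 6).
- The last statement fails for every order of monotonicity above two. It fails even with Euclidean projections, exact feedback, a linear constraint, and a unique multiplier (Theorem 7).

### Relation to Prior Works

*a) Convergence of Prices:* Convergence of multipliers is well understood for ordinary or projected gradient steps. Continuous-time dynamics are treated in [6]. For strongly monotone games with linear constraints, [7] proves almost sure convergence of the prices to the multiplier set, and [8] obtains rates using dual regularization. For convex programs, [9] proves convergence to a single KKT point when multipliers are not unique. In these methods the whole state stays bounded. This is not so for MAARP, and the analogous convergence statement is false. We know of no earlier example of this kind, and of no earlier proof of Theorem 4 or Theorem 6.

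*b) Reciprocity:* This condition is used in [1], [3] to prove convergence of the actions. Pauwels [10] showed that Bregman functions on compact domains exist only on polytopes. Proposition 1 is the corresponding elementary fact for the Fenchel coupling.

*c) Borrowed Techniques:* Our energy function is that of [1], [3], and the ergodic limit is identified by an argument of Passty [11]. Theorem 6 uses the virial identity of classical mechanics. Our counterexample exploits the conservation of the Fenchel coupling in zero-sum games [12] and its piecewise linear form in fictitious play [13]. Building a convex object around a prescribed trajectory is in the spirit of [14].

### Paper Organization

Section II introduces the model, and Section III treats the actions and the ergodic prices. Sections IV and V prove price convergence on polytopes and for a single resource. Section VI constructs the counterexample.

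### Basic Notations

We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]_+$ for the componentwise positive part. Vector inequalities are componentwise. The constant $C$ may change from line to line. In pathwise arguments it may depend on the sample path.

## II. Model Description and Preliminaries

### A. Games with Coupled Constraints

Agent $i$ has a compact convex action set $\mathcal X_i$ and a utility $u_i$. Let $\mathcal X=\prod_i\mathcal X_i$ and $v=(\nabla_{x^{(i)}}u_i)_i$. The overloads of the $R$ resources are given by $g:\mathcal X\to\mathbb R^R$.

**Assumption 1.** *The map $v$ is continuous and strictly monotone, i.e., $\langle x-x',v(x)-v(x')\rangle<0$ for $x\ne x'$. Each $g_r$ is convex and continuously differentiable, and $g(\hat x)<0$ for some $\hat x\in\mathcal X$.*

The game is *monotone of order $q$* if $\langle x-x',v(x)-v(x')\rangle\le-\mu\|x-x'\|^q$ for some $\mu>0$. Order two is strong monotonicity.

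Under Assumption 1, there is a unique $x_*\in\mathcal Q=\mathcal X\cap\{g\le0\}$ with $\langle v(x_*),x-x_*\rangle\le0$ for all $x\in\mathcal Q$. It is called the variational Nash equilibrium. **We translate coordinates so that $x_*=0$.** Put $w(\lambda)=v(0)-\nabla g(0)^{\mathsf T}\lambda$. By the KKT theorem, the set of multipliers
$$
\mathcal M=\{\lambda\ge0:\ \langle\lambda,g(0)\rangle=0,\ \langle w(\lambda),x\rangle\le0\ \ \forall x\in\mathcal X\}
$$
is nonempty [15].

### B. Mirror Map and Reciprocity

Let $\psi(x)=\sum_i\psi_i(x^{(i)})$, where each $\psi_i$ is continuous and strongly convex on $\mathcal X_i$. Let $\psi^*(y)=\max_{x\in\mathcal X}\{\langle y,x\rangle-\psi(x)\}$. The maximizer $\Phi(y)$ is the mirror map. It is Lipschitz and equals $\nabla\psi^*(y)$.

The Fenchel coupling is $F(p,y)=\psi(p)+\psi^*(y)-\langle y,p\rangle\ge0$. *Reciprocity* means that $\Phi(y_n)\to p$ implies $F(p,y_n)\to0$, for every $p\in\mathcal X$. The following fact is proved in the Appendix.

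**Proposition 1.** *Reciprocity holds if and only if $\mathcal X$ is a polytope.*

### C. The Pricing Method

From a deterministic state $(Y_0,\Lambda_0)$ with $\Lambda_0\ge0$, MAARP iterates
$$
\begin{aligned}
X_n&=\Phi(Y_n),\\
Y_{n+1}&=Y_n+\gamma_n\big(v(X_n)-\nabla g(X_n)^{\mathsf T}\Lambda_n+M_{n+1}\big),\\
\Lambda_{n+1}&=\big[\Lambda_n+\gamma_n(g(X_n)-\alpha_n\Lambda_n)\big]_+ ,
\end{aligned}\tag{1}
$$
where $(M_n)$ is a martingale difference sequence.

**Assumption 2.** *The deterministic sequences $\gamma_n>0$ and $\alpha_n\ge0$ satisfy*
$$
\sum_n\gamma_n=\infty,\qquad \sum_n\big(\gamma_n^2+\gamma_n\alpha_n+\gamma_n^2\,\mathbb E\|M_{n+1}\|^2\big)<\infty .
$$

Assumptions 1 and 2 are in force throughout. Unlike [1], we need no lower bound on $\alpha_n$.

Let $\tau_n=\sum_{k<n}\gamma_k$ and $F_n=F(0,Y_n)$. Let $\xi_n\ge0$ be the vector added by the projection in the price update, so that $\langle\xi_n,\Lambda_{n+1}\rangle=0$. The definition of $\psi^*$ gives
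$$
\langle Y_n,x\rangle\le F_n+\psi(x)-\psi(0)\quad(x\in\mathcal X),\qquad\text{with equality at }x=X_n. \tag{2}
$$

## III. Convergence Analysis for Actions and Ergodic Prices

**Theorem 2.** *Almost surely, $X_n\to x_*$, and $\bar\Lambda_n=\tau_n^{-1}\sum_{k<n}\gamma_k\Lambda_k$ converges to a possibly random $\lambda_*\in\mathcal M$.*

### A. Bound for the Energy

Put $\rho(x)=g(x)-g(0)-\nabla g(0)x\ge0$. For $\lambda\in\mathcal M$, define
$$
E_n(\lambda)=F_n+\tfrac12\|\Lambda_n-\lambda\|^2,\qquad
D_\lambda(x)=\langle x,v(0)-v(x)\rangle-\langle w(\lambda),x\rangle+\langle\lambda,\rho(x)\rangle .
$$
All three terms of $D_\lambda$ are nonnegative.

**Lemma 3.** *Almost surely, $\sum_n\gamma_nM_{n+1}$ converges and, simultaneously for all $\lambda\in\mathcal M$, the sequence $E_n(\lambda)$ converges and*
$$
\sum_n\big(\gamma_nD_\lambda(X_n)+\langle\lambda,\xi_n\rangle\big)<\infty. \tag{3}
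$$

*Proof.* Convexity gives $g(x)-\nabla g(x)x\le g(0)\le0$. Hence, for $\Lambda\ge0$,
$$
\langle x,v(x)-\nabla g(x)^{\mathsf T}\Lambda\rangle+\langle\Lambda-\lambda,g(x)\rangle\le-D_\lambda(x).
$$
We also have
$$
F_{n+1}\le F_n+\langle X_n,Y_{n+1}-Y_n\rangle+C\|Y_{n+1}-Y_n\|^2
$$
and $\|\Lambda_{n+1}-\lambda\|^2\le\|\Lambda_{n+1}-\xi_n-\lambda\|^2-2\langle\lambda,\xi_n\rangle$. Inserting (1) yields
$$
\begin{aligned}
E_{n+1}(\lambda)\le{}&E_n(\lambda)-\gamma_nD_\lambda(X_n)-\langle\lambda,\xi_n\rangle+\gamma_n\langle X_n,M_{n+1}\rangle\\
&+C(\gamma_n^2+\gamma_n\alpha_n)(1+\|\lambda\|^2+\|\Lambda_n\|^2)+C\gamma_n^2\|M_{n+1}\|^2 .
\end{aligned}\tag{4}
$$

The Robbins–Siegmund theorem [16] states that a nonnegative adapted sequence with $\mathbb E[U_{n+1}\mid\mathcal F_n]\le(1+a_n)U_n+b_n$ converges almost surely if $a_n,b_n\ge0$ are adapted and almost surely summable. Applied to one fixed $\lambda$, it shows that $(\Lambda_n)$ is almost surely bounded.

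The last line of (4) is then summable for every $\lambda$. The martingales $\sum\gamma_nM_{n+1}$ and $\sum\gamma_n\langle X_n,M_{n+1}\rangle$ are bounded in $L^2$, so they converge almost surely. The claims now follow pathwise from (4) and $E_n(\lambda)\ge0$. ∎

From now on, we fix a sample path on which Lemma 3 holds.

### B. Convergence Proof

*Proof of Theorem 2.* Since $\Phi$ is Lipschitz, $\|X_n-X_m\|\le C(\tau_n-\tau_m)+o(1)$ for $n\ge m\to\infty$. Suppose that $\|X_m\|\ge2\eta>0$ infinitely often. Then $\|X_n\|\ge\eta$ on infinitely many disjoint stretches of a fixed $\tau$-length. On these stretches $D_\lambda(X_n)$ is bounded away from zero, contradicting (3). Thus $X_n\to0$.

If $g_r(0)<0$, it follows that the price of resource $r$ is eventually zero. Moreover, (1) gives $Y_n/\tau_n-w(\bar\Lambda_n)\to0$. Dividing (2) by $\tau_n$ shows that every cluster point of $(\bar\Lambda_n)$ belongs to $\mathcal M$.

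Let $\lambda,\lambda'$ be two cluster points. Since $E_n(\lambda)-E_n(\lambda')$ converges, so do $\langle\Lambda_n,\lambda-\lambda'\rangle$ and its ergodic average. Hence $\langle\lambda,\lambda-\lambda'\rangle=\langle\lambda',\lambda-\lambda'\rangle$, i.e., $\lambda=\lambda'$. ∎

In Sections IV and V, we restart at a late round and discard the resources with $g_r(0)<0$. Thus we may assume $g(0)=0$. We write
$$
\ell_n=\Lambda_n-\lambda_* .
$$

## IV. Convergence Analysis of Prices on Polytopes

**Theorem 4.** *If $\mathcal X$ is a polytope, then $\Lambda_n\to\lambda_*$ almost surely.*

**Remark 1.** Proposition 1 and Lemma 3 show only that $\|\ell_n\|$ converges. We must exclude that the prices travel forever on a sphere around $\lambda_*$. To do so, we view $\ell_n$ as the velocity of a ball among finitely many slowly moving walls, one for each vertex of $\mathcal X$. We show that a ball of asymptotically constant positive speed cannot have zero mean velocity.

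### A. A Lemma on Paths of Constant Speed

Let $\mathcal B$ be a finite index set, partitioned into $\mathcal W$ and $\mathcal P$, and fix vectors $b_k\in\mathbb R^R$ for $k\in\mathcal B$. For each $\nu\in\mathbb N$, consider a nondegenerate compact interval $I_\nu$ and the following Lipschitz functions on it: a path $\ell$ in $\mathbb R^R$, nondecreasing functions $K_k$ for $k\in\mathcal B$, and nonnegative functions $\theta_k$ for $k\in\mathcal W$. We suppress their dependence on $\nu$.

**Lemma 5.** *Suppose that the following hold as $\nu\to\infty$, uniformly on $I_\nu$:*

- *(a) $\|\ell\|\to c$.*
- *(b) $\ell(t)-\ell(t')=\sum_k(K_k(t)-K_k(t'))b_k+o(1)$.*
- *(c) For $k\in\mathcal W$, we have $\dot\theta_k=\langle b_k,\ell\rangle+o(1)$ and $\theta_k\dot K_k=o(1)$ almost everywhere. For $k\in\mathcal P$, we have $\langle b_k,\ell\rangle\ge0$.*
- *(d) The mean of $\ell$ over $I_\nu$ tends to zero.*

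*Then $c=0$.*

*Proof.* We use induction on $|\mathcal B|$ and pass to subsequences freely. Suppose that $c>0$.

*Step 1: Arrival at a point of the sphere.* Let $\ell^0$ be the value of $\ell$ at the left end of $I_\nu$. By (a) and (d), the set where $\|\ell-\ell^0\|\ge c/2$ has relative measure at least $1/4-o(1)$. The nonnegative function $\sum_{k\in\mathcal P}\langle b_k,\ell\rangle$ has mean $o(1)$. We can therefore choose times in this set at which $\ell\to u$, where $\|u\|=c$ and $u\perp b_k$ for all $k\in\mathcal P$.

Let $\mathcal B^+=\{k:\langle b_k,u\rangle>0\}\subseteq\mathcal W$. Choose $\delta>0$ and a closed ball $\mathcal U$ around $u$, of radius $\eta<c/2$, on which $\langle b_k,\cdot\rangle\ge2\delta$ for all $k\in\mathcal B^+$. Go back to the last entrance into $\mathcal U$ and shift time. This gives an interval $[0,T]$ on which $\ell\in\mathcal U$, with $\|\ell(0)-u\|=\eta$ and $\ell(T)\to u$.

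By (a), $\langle u,\ell(T)-\ell(0)\rangle\to\eta^2/2$. By (b), the function
$$
\kappa(t)=\sum_{k\in\mathcal B^+}(K_k(t)-K_k(0))
$$
then satisfies $\kappa(T)\ge\kappa_0$ for some fixed $\kappa_0>0$. In particular $\mathcal B^+\ne\emptyset$, which settles the case $\mathcal B=\emptyset$.

*Step 2: Separation of scales.* For $k\in\mathcal B^+$, (c) gives $\theta_k(t)\ge\delta t$. Hence $\dot\kappa(t)=o(1)/t$. For $0<a\le\kappa_0$, let $t_a$ be the first time at which $\kappa=a$. Then
$$
t_a/t_{a'}\to0\qquad\text{whenever }a<a'. \tag{5}
$$

For $k\in\mathcal W$, let $a_k\in[0,\infty]$ be the limit of $\kappa(\min\{\theta_k(0),T\})$. Choose $0<a<a'<a''<\kappa_0$ such that no $a_k$ lies in $[a,a'']$.

If $a_k>a''$, then (5) gives $\theta_k(0)/t_{a''}\to\infty$. Since $\dot\theta_k$ is bounded, $\theta_k\ge t_{a''}$ on $[0,t_{a''}]$. So $K_k$ increases by $o(1)$ on this interval.

Let $\mathcal B'$ consist of all remaining indices, including $\mathcal P$. For $k\in\mathcal B'\cap\mathcal W$, (5) gives $\theta_k(0)=o(t_a)$.

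*Step 3: A stretch with fewer indices.* Put
$$
\mathcal C=\{\zeta:\langle b_k,\zeta\rangle\ge0\ \ \forall k\in\mathcal B'\},\qquad
\mathcal B''=\{k\in\mathcal B':b_k\not\perp\mathcal C\}.
$$
Pairing (b) with elements of $\mathcal C$ shows that $K_k$ has bounded increase on $[0,t_{a''}]$ for each $k\in\mathcal B''$. The same holds for $k\in\mathcal B^+$, by the definition of $t_{a''}$.

By (5), we can divide $[t_a,t_{a'}]$ into a diverging number of intervals whose endpoint ratios also diverge. On one of them, say $[t',t'']$, every $K_k$ with $k\in\mathcal B''\cup\mathcal B^+$ increases by $o(1)$. Let $\zeta\in\mathcal U$ be the limit of the mean of $\ell$ over $[t',t'']$.

For $k\in\mathcal B'\cap\mathcal W$, we have $\theta_k(t')=o(t''-t')$ and $\theta_k(t'')\ge0$. Hence (c) implies $\zeta\in\mathcal C$.

The only indices that act appreciably on $[t',t'']$ are those in $\mathcal B'\setminus(\mathcal B''\cup\mathcal B^+)$, and their vectors are orthogonal to $\zeta$. Thus $\langle\zeta,\ell\rangle$ has oscillation $o(1)$ on $[t',t'']$, and so it tends to $\|\zeta\|^2$ there. It follows that $\|\ell-\zeta\|^2\to c^2-\|\zeta\|^2$.

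Consequently, $\ell-\zeta$ satisfies (a)–(d) on $[t',t'']$ with fewer indices. By induction, $\|\zeta\|=c$ and $\ell(t'')\to\zeta$.

*Step 4: Contradiction.* By (a) and the Cauchy–Schwarz inequality,
$$
\langle\zeta,\ell(t_{a''})-\ell(t'')\rangle\le o(1).
$$
But (b) and $\zeta\in\mathcal C\cap\mathcal U$ bound the same quantity below by $2\delta(a''-a')-o(1)$. ∎

### B. Convergence Proof

*Proof of Theorem 4.* By Remark 1, $\|\ell_n\|\to c$ for some $c\ge0$. Let $p_k$ be the nonzero vertices of $\mathcal X$. By Carathéodory's theorem for cones, $X_n$ is a nonnegative combination of linearly independent vertices. Therefore
$$
X_n=\sum_kc_{n,k}\,p_k,\qquad c_{n,k}\ge0,\qquad \sum_kc_{n,k}\le C\|X_n\|.
$$
With $b_k=\nabla g(0)p_k$, the price update reads
$$
\ell_{n+1}-\ell_n=\sum_k\gamma_nc_{n,k}b_k+\big(\gamma_n\rho(X_n)+\xi_n\big)-\gamma_n\alpha_n\Lambda_n. \tag{6}
$$

The last term is summable. By (3), so is $\gamma_nc_{n,k}$ whenever $\langle w(\lambda_*),p_k\rangle<0$. Again by (3), so is the $r$-th coordinate of the middle term whenever $\lambda_*^r>0$.

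Let $\mathcal W$ index the vertices with $\langle w(\lambda_*),p_k\rangle=0$. Let $\mathcal P$ index the resources with $\lambda_*^r=0$, with the coordinate vectors as their $b$'s. Let the functions $K_k$ accumulate the corresponding nonnegative coefficients in (6). We interpolate all sequences linearly between the times $\tau_n$.

For every vertex, put
$$
\theta_k(\tau_n)=C_0-\Big\langle Y_n-\sum_{m<n}\gamma_mM_{m+1},\,p_k\Big\rangle .
$$
By (2), this is nonnegative if $C_0$ is large. For $k\in\mathcal W$, Theorem 2 gives
$$
\dot\theta_k=-\langle w(\Lambda_n),p_k\rangle+o(1)=\langle b_k,\ell_n\rangle+o(1).
$$
The equality case of (2) and $F_n\ge0$ give
$$
\sum_kc_{n,k}\theta_k(\tau_n)\le C\|X_n\|-\langle Y_n,X_n\rangle\le C\|X_n\|+\psi(0)-\psi(X_n)\to0 .
$$
For a resource $r\in\mathcal P$, we have $\ell_n^r=\Lambda_n^r\ge0$.

Thus (a)–(c) hold on any intervals $I_\nu$ that start at $\tau_\nu$. By Theorem 2, (d) also holds if these intervals are long enough. Lemma 5 gives $c=0$. ∎

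## V. Convergence Analysis for a Single Resource

We now allow arbitrary compact convex action sets.

**Theorem 6.** *Let $R=1$. If the game is strongly monotone and $v$ and $\nabla g$ are Lipschitz, then $\Lambda_n\to\lambda_*$ almost surely.*

*Proof.* Write $D=D_{\lambda_*}$, so that $D(x)\ge\mu\|x\|^2+|\langle w(\lambda_*),x\rangle|$. Put $P_n=\sum_{k<n}\gamma_k\ell_k$. Theorem 2 gives $P_n=o(\tau_n)$.

The Lipschitz bounds imply, for $x\in\mathcal X$,
$$
\langle v(X_k)-\nabla g(X_k)^{\mathsf T}\Lambda_k,\,x\rangle=-\ell_kg(x)+O\big(D(x)+\|X_k\|\,\|x\|\big).
$$
By (3) and the Cauchy–Schwarz inequality, $\sum_{k<n}\gamma_k\|X_k\|\le C\sqrt{\tau_n}$. Summation therefore gives, for $\tau_n\ge1$,
$$
|\langle Y_n,x\rangle+P_ng(x)|\le C\Big(\tau_nD(x)+\sqrt{\tau_nD(x)}\Big). \tag{7}
$$

For a sequence $f$, define the window average $\mathsf A_T[f]=T^{-1}\sum_{T\le\tau_k<2T}\gamma_kf_k$. Abbreviate $g_k=g(X_k)$ and $D_k=D(X_k)$. By (3),
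$$
T\,\mathsf A_T[D]\to0\qquad(T\to\infty). \tag{8}
$$

Let $\mathcal E=\lim_n(F_n+\ell_n^2/2)$. If $\mathcal E=0$, we are done. Suppose that $\mathcal E>0$.

*Case 1: $\lambda_*=0$.* Here $\ell_n\ge0$, so $P_n$ is nonnegative and nondecreasing, and $\mathsf A_T[\ell]\to0$. Given $n$, take $T=\tau_n/2$ and choose $k<n$ in that window to minimize $\ell_k+TD_k$. This minimum tends to zero as $n\to\infty$.

By (2) and (7), $-P_kg_k\to\mathcal E$. In particular $g_k<0$. Applying (2) and (7) at round $n$ with $x=X_k$ gives
$$
F_n\ge-P_ng_k-o(1)\ge-P_kg_k-o(1)=\mathcal E-o(1).
$$
Hence $\ell_n\to0$.

*Case 2: $\lambda_*>0$.* We derive a contradiction. By (3), $\ell_{k+1}-\ell_k$ equals $\gamma_kg_k$ up to a summable error. Hence $\mathsf A_T[g]=O(1/T)$. Summation by parts and $P_n=o(\tau_n)$ give the virial identity
$$
\mathsf A_T[-Pg]=\mathsf A_T[\ell^2]+o(1).
$$
On the other hand, (2), (7), and (8) give
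$$
\mathsf A_T[-Pg]=\mathsf A_T[F]+o(1)=\mathcal E-\tfrac12\mathsf A_T[\ell^2]+o(1).
$$
Thus $\mathsf A_T[-Pg]\to2\mathcal E/3$.

Let $W(T)=\max_{\tau_n<2T}|P_n|=o(T)$. Then $\mathsf A_T[|g|]\ge(2\mathcal E/3-o(1))/W(T)$, whereas $\mathsf A_T[g]=o(1/W(T))$. For large $T$ and both signs, we obtain
$$
\mathsf A_T\big[[\pm g]_+\big]\ge\frac{\mathcal E}{4W(T)}. \tag{9}
$$

By (2) and (7), $[-P_ng_k]_+\le C+C\tau_nD_k$ for all $n$ and $k$. Fix $L>1$, let $\tau_n<2LT$, and average this bound over $k$. By (8) and (9),
$$
W(LT)\le C'W(T)\qquad\text{for }T\ge T_0(L),
$$
where $C'\ge2$ does not depend on $L$.

Taking $L=C'^2$ and iterating gives $W(T)=O(\sqrt T)$. But
$$
\mathsf A_T[|g|]\le C\,\mathsf A_T[D]^{1/2}=o(T^{-1/2}),
$$
which contradicts (9). ∎

## VI. Recurrent Price Spikes

### A. Setting

Write $\mathbb R^8=\mathbb R^6\oplus\operatorname{span}(e_7,e_8)$. Let $J$ be skew-symmetric, with $J^2=-I$ on $\mathbb R^6$ and $Je_7=Je_8=0$. Consider two agents with a common action set $\mathcal Z\subset\mathbb R^8$ and
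$$
u_i(x)=\langle x^{(i)},Jx^{(-i)}+e_8\rangle-\tfrac1q\|x^{(i)}\|^q,\qquad
g(x)=\langle e_7,x^{(1)}+x^{(2)}\rangle. \tag{10}
$$
The bilinear terms cancel in the monotonicity inequality. Hence, for $q\ge2$, the game is monotone of order $q$, and $v$ is Lipschitz on compact sets. For $q=2$, Theorem 6 gives price convergence whenever $\mathcal Z$ satisfies Assumption 1.

**Theorem 7.** *Let $q>2$. Suppose that $\gamma_n\alpha_n<1$ for all $n$ and that $\sum_{k\ge n}\gamma_k\alpha_k=O(\tau_n^{-\beta})$ for some $\beta>0$. Let the agents use Euclidean projections and exact feedback. Then there are a compact convex set $\mathcal Z$ and an initial state such that:*

1. *The game (10) satisfies Assumption 1 and has a unique multiplier $\lambda_*>2$.*
2. *The actions converge to the equilibrium $x_*=0$.*
3. *The set of cluster points of $(\Lambda_n)$ is $[\lambda_*-1,\lambda_*+1]$.*

**Remark 2.** The theorem covers $\gamma_n=\gamma(n+1)^{-p}$ and $\alpha_n=\alpha\gamma_n$ for $p\in(1/2,1]$ and $\alpha\gamma^2<1$. It also covers the unaugmented method $\alpha_n=0$. It does not contradict the theorem stated in [1], since $\mathcal Z$ is not a polytope.

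Both agents start with the same score. From now on, $X_n$ and $Y_n$ denote the action and the score of either agent. Thus $X_n$ is the projection of $Y_n$ onto $\mathcal Z$, and
$$
\begin{aligned}
Y_{n+1}&=Y_n+\gamma_n\big(JX_n+e_8-\Lambda_ne_7-\|X_n\|^{q-2}X_n\big),\\
\Lambda_{n+1}&=\big[\Lambda_n+2\gamma_n\langle e_7,X_n\rangle-\gamma_n\alpha_n\Lambda_n\big]_+ .
\end{aligned}\tag{11}
$$

The idea is as follows. Most of the time, the energy of Lemma 3 is stored in the scores and the price is at rest. Occasionally, two short moves convert part of this energy into a price spike and then store it again. We repeat this on ever longer time scales, with ever smaller actions and summable energy losses.

### B. A Single Spike

We first describe an idealized relay of five actions, numbered $0,\dots,4$. Fix $H\in[3,4]$, $d,\varepsilon\in(0,1/10]$, and $h\in\{\pm1\}$. Put $H'=H-(2+2d)\varepsilon$. Let $\omega$ be the skew-symmetric matrix whose only nonzero entries above the diagonal are
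$$
\omega_{01}=H,\quad \omega_{02}=-\frac1d,\quad \omega_{12}=H+\frac1d,\quad
\omega_{23}=\frac{H-\frac12}{d},\quad \omega_{34}=\frac{H'}d .
$$
The loads are $b_2=-b_3=h/(2d)$ and $b_0=b_1=b_4=0$. The costs are $\phi_0=\dots=\phi_3=\varepsilon$ and $\phi_4=0$.

Given weights $c_k(s)\ge0$ with sum one, consider
$$
\dot y_l=\sum_kc_k\omega_{kl}-\phi_l-b_l\ell,\qquad \dot\ell=2\sum_kc_kb_k, \tag{12}
$$
with $y(0)=(H,0,0,0,0)$ and $\ell(0)=0$. If only $k-1$ and $k$ carry weight, skew-symmetry gives
$$
\frac{\mathrm d}{\mathrm ds}(y_k-y_{k-1})=\omega_{k-1,k}+\phi_{k-1}-\phi_k+(b_{k-1}-b_k)\ell, \tag{13}
$$
regardless of how the weight is split.

Let $(s_0,\dots,s_5)=(0,\,1,\,2,\,2+d,\,2+2d,\,3)$. The *relay path* is the solution of (12) with $c_k=1$ on $[s_k,s_{k+1})$.

**Lemma 8.** *The relay path has the following properties.*

- *(i) On $[s_k,s_{k+1}]$, we have $y_k\ge9/4$, and $y_k-y_l\ge3/4$ whenever $|l-k|\ge2$.*
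- *(ii) For $1\le k\le4$, the difference $y_k-y_{k-1}$ vanishes at $s_k$ and has derivative at least $1$ on $[s_{k-1},s_{k+1}]$.*
- *(iii) The function $\ell$ vanishes outside $[s_2,s_4]$. On that interval it moves from $0$ to $h$ and back.*
- *(iv) We have $y_4(3)=H'$ and $y_l(3)\le H'-1$ for $l\le3$.*

*Proof.* Put $\hat y_l=y_l+\phi_ls$. On $[s_k,s_{k+1}]$, put $t=(s-s_k)/(s_{k+1}-s_k)$ and $\bar t=1-t$. Integration of (12) gives:

| $k$ | $\hat y_0$ | $\hat y_1$ | $\hat y_2$ | $\hat y_3$ | $\hat y_4$ | $\ell$ |
|---|---|---|---|---|---|---|
| 0 | $H$ | $Ht$ | $-t/d$ | $0$ | $0$ | $0$ |
| 1 | $H\bar t$ | $H$ | $Ht-\bar t/d$ | $0$ | $0$ | $0$ |
| 2 | $t$ | $H-(1+Hd)t$ | $H-t^2/4$ | $(H-\frac12)t+t^2/4$ | $0$ | $ht$ |
| 3 | $1$ | $H-1-Hd$ | $(H-\frac12)\bar t+\bar t^2/4$ | $H-\bar t^2/4$ | $H't$ | $h\bar t$ |
| 4 | $1$ | $H-1-Hd$ | $0$ | $H-H'(s-s_4)/d$ | $H'$ | $0$ |

All claims follow from this table and (13). ∎

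### C. Construction of the Action Set

*Proof of Theorem 7.* Put
$$
T_j=\exp(j^5),\qquad d_j=\exp(-j^2),\qquad \varepsilon_j=\exp(-j),\qquad h_j=(-1)^j .
$$
Let $n_j$ be the first round with $\tau_{n_j}\ge3T_{j-1}$. Epoch $j$ runs from round $n_j$ to round $n_{j+1}$. We use the epochs $j\ge j_0$, where $j_0$ is large.

Call a quantity *$j$-negligible* if its absolute value is at most $\exp(-j^3+O(j^2))$, with a constant independent of $j$ and $j_0$. The following quantities are $j$-negligible:
$$
\frac{T_{j-1}}{T_j},\qquad \frac{T_{j-1}}{\sqrt{T_{j-2}T_j}},\qquad
\frac{T_j}{\sqrt{T_{j-1}T_{j+1}}},\qquad \frac{T_j}{T_{j-1}^{q/2}},\qquad
\sum_{n\ge n_j}\gamma_n\alpha_n. \tag{14}
$$
The fourth is where $q>2$ is used.

We build $\mathcal Z$ by adding four points per epoch. The *score* of a point $x$ at round $n$ is $\langle Y_n,x\rangle$.

*Step 1: Induction hypothesis.* Before epoch $j$, we have chosen finitely many *retired* points and one point
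$$
z_j=T_{j-1}^{-1/2}\,p-(\varepsilon_j/T_j)\,e_8,
$$
where $p\in\mathbb R^6$ is a unit vector. The run (11) on their convex hull satisfies $\langle Y_n,X_n\rangle\ge2$ for $n\le n_j$, and
$$
X_{n_j}=z_j,\qquad H_j:=\langle Y_{n_j},z_j\rangle\in[3,4],\qquad \lambda_j:=\Lambda_{n_j}\in[5/2,7/2].
$$
All earlier epochs have followed their relay paths, in the sense of Step 3 below.

For $j=j_0$, there are no retired points. Take $Y_0=\frac72T_{j_0-1}^{1/2}\,p$ and $\Lambda_0=3/\prod_n(1-\gamma_n\alpha_n)$. By (14), $H_{j_0}-7/2$ and $\lambda_{j_0}-3$ are $j_0$-negligible.

*Step 2: The new points.* Use the relay with parameters $(H_j,d_j,\varepsilon_j,h_j)$. Extend $p,Jp$ to an orthonormal basis $p,Jp,a,Ja,a',Ja'$ of $\mathbb R^6$, and put
$$
p_1=\omega_{12}a,\qquad p_2=Ja,\qquad p_3=-\omega_{23}a+\omega_{34}a',\qquad p_4=Ja'.
$$
Define $x_0=z_j$ and
$$
\begin{aligned}
x_l&=T_j^{-1/2}p_l+T_j^{-1}\big(\omega_{0l}T_{j-1}^{1/2}Jp+b_le_7+(\lambda_jb_l-\varepsilon_j)e_8\big),\qquad l=1,2,3,\\
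x_4&=z_{j+1}=T_j^{-1/2}p_4-(\varepsilon_{j+1}/T_{j+1})\,e_8 .
\end{aligned}
$$
Direct computation gives
$$
T_j\langle Jx_k,x_l\rangle=\omega_{kl},\qquad T_j\langle e_7,x_l\rangle=b_l,\qquad
T_j\langle e_8-\Lambda e_7,x_l\rangle=-\phi_l-b_l(\Lambda-\lambda_j). \tag{15}
$$
These identities are exact, except for a $j$-negligible error in the last one when $l=4$. Moreover,
$$
\|x_0\|\le2T_{j-1}^{-1/2},\qquad \|x_l\|\le\exp(O(j^2))\,T_j^{-1/2}\le T_{j-1}^{-1/2}\quad(l\ge1). \tag{16}
$$

The new points do not change the past. Indeed, let $n\le n_j$. By (11) and (16), the $\mathbb R^6$-component of $Y_n$ is $O(T_{j-1}T_{j-2}^{-1/2})$, and its other two components are $O(T_{j-1})$. By (14), the scores of $x_1,\dots,x_4$ are therefore $j$-negligible. Since $\langle Y_n,X_n\rangle\ge2$, we get $\langle Y_n-X_n,x_l-X_n\rangle<0$ for $l\ge1$. Thus $X_n$ is also the projection of $Y_n$ onto the enlarged hull.

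*Step 3: The run follows the relay.* During epoch $j$, put
$$
s=\tau_n/T_j,\qquad y_l=\langle Y_n,x_l\rangle,\qquad \ell=\Lambda_n-\lambda_j,
$$
and interpolate linearly. Assume for now that each retired point has score at most $\max_ly_l-1/2$. Step 4 verifies this round by round. We show that $(y,\ell)$ stays within a $j$-negligible distance of the relay path.

The projection $X_n$ is a convex combination of those chosen points that maximize $\langle Y_n-X_n,\cdot\rangle$. All chosen points have norm at most $1/10$. Hence $X_n=\sum_{k=0}^4c_kx_k$. By (16), $c_k>0$ only if $y_k$ is within $\delta=T_{j-1}^{-1/2}$ of $\max_ly_l$.

As long as $|\ell|\le2$, the price projection is inactive. By (14)–(16), the pair $(y,\ell)$ then satisfies (12) up to the following errors.

- Each $\dot y_l$ has a $j$-negligible error. It comes from the step size, the cost of $x_4$, and the term $\|X_n\|^{q-2}X_n$.
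- The augmentation causes a $j$-negligible total error in $\ell$.
- The starting time and the starting values have $j$-negligible errors, by Step 2.

Suppose that $x_{k-1}$ is being played alone and that $(y,\ell)$ is within a $j$-negligible distance $\delta'\ge\delta$ of the relay path. By Lemma 8(i) and (ii), no other point receives weight before $y_k-y_{k-1}$ reaches $-\delta$. This happens at time $s_k+O(\delta')$.

At that time only $x_{k-1}$ and $x_k$ compete. By (13), their score difference grows at rate at least $1/2$, however the weight is split. After a further time $O(\delta)$, the point $x_k$ is played alone, and its lead over $x_{k-1}$ continues to grow.

At this switch, the weights therefore differ from those of the relay for a time $O(\delta')$. The coefficients of (12) are $O(1/d_j)$, and its right-hand side does not involve $y$. So the error up to the next switch is $O(\delta'/d_j^2)$, plus the errors listed above. This is again $j$-negligible. There are only four switches, which proves the claim.

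In particular, $\langle Y_n,X_n\rangle\ge2$ throughout the epoch, and $X_{n_{j+1}}=z_{j+1}$. Also, both
$$
\lambda_{j+1}-\lambda_j\qquad\text{and}\qquad H_{j+1}-H_j+(2+2d_j)\varepsilon_j
$$
are $j$-negligible. These changes, and the $\varepsilon_j$, are summable over $j$. For large $j_0$, the ranges in Step 1 are therefore preserved. We now retire $x_0,\dots,x_3$.

*Step 4: Retired points stay behind.* Let $n$ be a round of epoch $j$, and suppose that the description in Step 3 holds before round $n$. Let $x$ be one of the points $x_0,\dots,x_3$ of an epoch $i<j$.

For $n_{i+1}\le m<n$, the action $X_m$ is a convex combination of $z_{i+1}$ and points added in later epochs. By (15), $\langle Jz_{i+1},x\rangle\le0$. By (14) and (16), the quantity $T_i\langle Jx',x\rangle$ is $i$-negligible for every later point $x'$, and so is $T_i\|X_m\|^{q-1}\|x\|$. Consequently,
$$
\frac{T_i}{\gamma_m}\langle Y_{m+1}-Y_m,x\rangle\le-\frac34\varepsilon_i+\frac{|\Lambda_m-\lambda_i|}{2d_i}. \tag{17}
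$$

Outside the spikes, $\Lambda_m-\lambda_i$ is $i$-negligible. The spike of an epoch $k>i$ has height at most $2$, has $\tau$-length at most $3d_kT_k$, and begins after time $T_k$. Hence
$$
\sum_{m=n_{i+1}}^{n-1}\gamma_m|\Lambda_m-\lambda_i|\le Cd_{i+1}(\tau_n-\tau_{n_{i+1}}).
$$
Since $d_{i+1}/d_i=o(\varepsilon_i)$, summing (17) gives
$$
\langle Y_n,x\rangle\le\langle Y_{n_{i+1}},x\rangle-\frac{\varepsilon_i}{2T_i}(\tau_n-\tau_{n_{i+1}}). \tag{18}
$$

By Lemma 8(iv), the first term on the right is at most $H_{i+1}-3/4$. If $\tau_n\le T_{i+1}/2$, the score of $z_{i+1}$ is still at least $H_{i+1}-1/4$. If $\tau_n>T_{i+1}/2$, the right-hand side of (18) is negative, while the leading score is at least $2$. In both cases $x$ trails by at least $1/2$. This completes the induction.

*Step 5: The limit.* Let $\mathcal Z$ be the closed convex hull of all chosen points. By Step 2, the constructed sequence is the run (11) on $\mathcal Z$. By (16), $X_n\to0$. The $\lambda_j$ converge to some $\lambda_*\ge5/2$. The spikes alternate in sign and the price increments tend to zero. Hence the cluster set of $(\Lambda_n)$ is $[\lambda_*-1,\lambda_*+1]$.

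Some chosen points have negative load, so Assumption 1 holds. Theorem 2 then shows that the equilibrium is $x_*=0$.

Finally, every multiplier $\lambda$ satisfies $\langle e_8-\lambda e_7,x\rangle\le0$ on $\mathcal Z$. Applying (15) to the points $x_2$ and $x_3$ of epoch $j$ gives $|\lambda-\lambda_j|\le2d_j\varepsilon_j$. Thus $\mathcal M=\{\lambda_*\}$. ∎

## VII. Summary, Discussion, and Outlook

Reciprocity is not needed for the convergence of the actions or of the ergodic prices, but it matters for the current prices. Where it holds, namely on polytopes, the prices converge in every strictly monotone game. On general convex sets with one resource, the order of monotonicity needed to guarantee price convergence is exactly two.

For an operator, Theorem 7 means that settled demand does not certify that the current price is close to an equilibrium price. The ergodic price is always a consistent estimate of one.

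We leave two questions open. The first is whether Theorem 6 extends to several resources. The second concerns the action set of Theorem 7, which is tailored to the schedule and the initial state. We do not know whether recurrent spikes can occur on standard curved sets, such as balls or sets of positive semidefinite matrices with bounded trace.

## Appendix: Proof of Proposition 1

Let $\mathcal X$ be a polytope and $p\in\mathcal X$. If $x=\Phi(y)$ is close to $p$, then $2x-p\in\mathcal X$. Optimality of $x$ gives $\langle y,x-p\rangle\le\psi(2x-p)-\psi(x)$. Therefore
$$
0\le F(p,y)\le\psi(p)-2\psi(x)+\psi(2x-p)\to0\qquad\text{as }x\to p .
$$

Conversely, a compact convex set is the closed convex hull of its exposed points [17, Theorem 18.7]. If $\mathcal X$ is not a polytope, there are therefore exposed points $p_k\to p$ with $p_k\ne p$. Let the vector $\nu_k$ expose $p_k$. Since $\psi$ is bounded, $\Phi(t\nu_k)\to p_k$ and $F(p,t\nu_k)\to\infty$ as $t\to\infty$. For sufficiently large $t_k$, the sequence $y_k=t_k\nu_k$ violates reciprocity. ∎
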